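# The Choice of the Monotone Norm in the Subgradient Method for Two Convex Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** *A common point of two closed convex sets $M_1,M_2$ in a Hilbert space can be sought by the subgradient method for $p(\rho(x,M_1),\rho(x,M_2))$, where $p$ is a monotone norm and a satisfied constraint contributes the subgradient $0$. The theory of Fejér-monotone methods gives the same orders of convergence for all $p$. We show that the choice matters. Let a ball of radius $r$ roll freely in both sets, let $p$ be the sum norm, and let the relaxation parameters lie in $[\varepsilon,1)$. Then the residuals are summable, not merely square summable. If moreover one set is an intersection of balls of radius $R\ge r$, the convergence is geometric with a factor depending only on $\varepsilon r/R$, whether the sets overlap or just touch. Up to a factor, the sum norm is the only monotone norm for which all sequences converge geometrically for all pairs of intersecting discs and all constant parameters in $(0,1)$. For three or more discs no norm has this property.*

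Mathematics Subject Classification: 65K05, 90C25, 47J25

## 1 Introduction

The relaxation methods of Eremin [5] and Polyak [14] solve a system of convex constraints by merging it into one inequality. Oettli [11] used arbitrary monotone norms for this purpose. Schott [16, Method 8.7 and Remark 8.9.2] placed these methods in his theory of Fejér-kernels. For a feasibility problem $M=\bigcap_i M_i$ they read

$$x_{k+1}=x_k-\lambda_k\frac{b_p(x_k)}{\|v_k\|^2}\,v_k,\qquad v_k\in\partial b_p(x_k),\qquad b_p=p\big(\rho(\cdot,M_1),\dots,\rho(\cdot,M_m)\big). \tag{1.1}$$

The maximum norm gives projections onto the remotest set. The Euclidean norm gives Pierra's extrapolated parallel projections [13]. The sum norm weights all violated constraints equally, a rule known from surrogate constraint methods [17].

All these kernels have comparable lengths, so the zero-normality conditions of [16] cannot distinguish between them. We ask whether the methods themselves differ: *does the order of convergence depend on $p$, and is there a best norm?*

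The question is most relevant when the sets meet at a small angle or merely touch. A uniform geometric rate for alternating projections requires a linear error bound [10], and for two touching discs their error has the order $k^{-1/2}$ [3].

For two smooth sets, the sum norm with parameters in $[\varepsilon,1)$ removes this dependence on the angle. Section 4 proves the following.

- If a ball rolls freely in both sets, only $O(1/\delta)$ iterates have a residual above $\delta$. The general theory gives $O(1/\delta^2)$.
- If one set is also strongly convex, there is a geometric rate that does not depend on the dimension or on the position of the sets.
- For overlapping $C^1$ bodies in $\mathbb R^n$, the asymptotic factor is at most $\sqrt{1-\varepsilon/2}$.
- At a contact of any exact finite order the convergence is still geometric.

Section 5 shows that this singles out the sum norm. For each other norm $p$ there is a $\lambda_p<1$ such that, for every constant parameter in $(\lambda_p,2)$, two touching discs carry a sequence of exact order $k^{-1/2}$. The sum norm itself has such sequences for parameters in $[1,2)$. Section 6 gives a variant that needs no projections.

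Smoothness of sets has been exploited before by specially designed algorithms. The methods of Pang [12] and of Behling, Bello-Cruz, Iusem and Santos [2] converge superlinearly under regularity conditions that exclude touching sets. Circumcentered reflections converge geometrically for a hyperplane touching certain epigraphs [1], which is the closest precedent for Theorem 4.5. Liu and Grimmer [9] obtain accelerated rates for smooth and strongly convex sets from gauges and known interior points. The rates for Polyak's step on smooth functions (see [8]) do not apply here, because the sum of the distances has kinks along both boundaries. We know of no earlier result giving (1.1) a rate independent of the angle, or characterizing a norm by such a rate.

## 2 The method and its standard estimates

Let $M_1,\dots,M_m$ be closed convex subsets of a real Hilbert space $H$ with intersection $M\neq\emptyset$. From Remarks 2.3 on we take $m=2$, except in Corollary 5.3. Let $P_i$ be the metric projector onto $M_i$, and put

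$$\rho(x)=\rho(x,M),\qquad d_i(x)=\rho(x,M_i),\qquad b(x)=\sum_i d_i(x),$$

$$n_i(x)=\frac{x-P_ix}{d_i(x)}\quad(x\notin M_i),\qquad n_i(x)=0\quad(x\in M_i).$$

A norm $p$ on $\mathbb R^m$ is *monotone* if it is nondecreasing in each variable on $\mathbb R^m_+$. With $d=(d_1,\dots,d_m)$ we set

$$b_p(x)=p(d(x)),\qquad s_p(x)=\Big\{\sum_i q_in_i(x):\ q\in\partial p(d(x))\Big\}.$$

Here $\sum_i q_id_i(x)=b_p(x)$, and $q_i\ge0$ whenever $d_i(x)>0$. It follows that $s_p(x)\subseteq\partial b_p(x)$ and

$$(v,x-u)\ge b_p(x)\qquad\forall v\in s_p(x),\ \forall u\in M. \tag{2.1}$$

Thus $(s_p,b_p)$ is an $M$-Fejér-pair in the sense of [16].

**Method 2.1:** $x_0\in H$, $\;x_{k+1}=x_k-\lambda_kb_p(x_k)v_k/\|v_k\|^2$, $\;v_k\in s_p(x_k)$, $\;\lambda_k\in(0,2)$.

If $x_k\in M$ the sequence stays there. We write $\rho_k=\rho(x_k)$ and call $b_k=b(x_k)$ the *residual*. Further $\tau_k=b_p(x_k)/\|v_k\|$, with $\tau_k=0$ on $M$. The next lemma is known (compare [16, Lemmas 2.3 and 6.2]).

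**Lemma 2.2.** *Every sequence of Method 2.1 is $M$-Fejér-monotone and has these properties:*

a) $c_pb_k\le\tau_k\le\rho_k$, *where $c_p>0$ depends only on $p$. For the sum norm on $\mathbb R^2$ one can take $c_p=1/2$.*

b) $\rho_{k+1}^2\le\rho_k^2-\lambda_k(2-\lambda_k)\tau_k^2$.

c) *If $\rho_k\to0$, then $x_k\to x'\in M$ and $\|x_k-x'\|\le2\rho_k$.*

**Proof.** The subgradients of $p$ are bounded and norms on $\mathbb R^m$ are equivalent. Together with (2.1) this gives a). For $u\in M$, (2.1) yields

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\lambda_k(2-\lambda_k)\tau_k^2,$$

and hence b). All iterates after $x_k$ lie within $\rho_k$ of $P_Mx_k$, which proves c). ■

**Remarks 2.3.**

1. We call $G=H\setminus(M_1\cup M_2)$ the *gap*. The norm $p$ influences only steps that start in $G$. From $M_1\setminus M_2$ every norm produces the relaxed projection onto $M_2$, and symmetrically.

2. Let the $\lambda_k$ stay in a compact subset of $(0,2)$. Then Lemma 2.2 gives $\sum_k b_k^2<\infty$ for every $p$. If $b\ge c\rho^\beta$ along the sequence with $\beta>1$, it gives $\rho_k=O(k^{-1/(2\beta-2)})$.

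## 3 Smooth sets and a two-step inequality

**Definition 3.1.** Let $C$ be nonempty, closed and convex, and let $n(x)=(x-P_Cx)/\rho(x,C)$ for $x\notin C$. A nondecreasing function $\varphi\ge0$ is a *smoothness modulus* of $C$ if

$$\rho(y,C)\le\big[\rho(x,C)+(n(x),y-x)\big]^++\varphi(\|y-x\|)\qquad\forall x\notin C,\ \forall y\in H.$$

The set is called *$r$-smooth* if $\varphi(t)=t^2/(2r)$ is such a modulus.

**Examples 3.2.**

1. Let $C=K+rB$, where $K$ is closed and convex and $B$ is the closed unit ball. In other words, a ball of radius $r$ rolls freely in $C$. Then $C$ is $r$-smooth. Indeed, for $x\notin C$ and $w=P_Kx$ we have $\|x-w\|=\rho(x,C)+r$, $\;\rho(y,C)\le[\|y-w\|-r]^+$ and
$$\|y-w\|\le\|x-w\|+(n(x),y-x)+\frac{\|y-x\|^2}{2\|x-w\|}.$$
This covers halfspaces with every $r$. By Blaschke's rolling theorem [15, Section 3.2] it covers convex bodies in $\mathbb R^n$ with $C^2$ boundary and principal curvatures at most $1/r$.

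2. A compact convex body in $\mathbb R^n$ with $C^1$ boundary has a modulus $\varphi(t)=o(t)$. Its signed distance $f$ is convex and is differentiable wherever $f\ge0$. So we may take
$$\varphi(t)=\sup\{f(x+u)+f(x-u)-2f(x):\ f(x)\ge0,\ \|u\|\le t\}.$$
Points with $f(x)\ge1$ contribute at most $t^2$. On the compact set $\{0\le f\le1\}$ the supremum over $u$, divided by $t$, decreases to $0$ as $t\downarrow0$. The convergence is uniform by Dini's theorem.

The positive results rest on two assumptions:

(A1) $p(z_1,z_2)=|z_1|+|z_2|$,

(A2) $\lambda_k\in[\varepsilon,1)$ for all $k$, where $\varepsilon>0$.

The strict inequality $\lambda_k<1$ prevents the iterates from jumping over the gap.

**Lemma 3.3.** *Assume* (A2), *and let $x_k\notin G$. Then $b_{k+1}\le b_k$. Moreover $b_{k+1}\le(1-\varepsilon)b_k$ or $x_{k+1}\in G$.*

**Proof.** We may suppose $x_k\in M_1\setminus M_2$. By Remark 2.3.1,

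$$d_2(x_{k+1})=(1-\lambda_k)b_k>0,\qquad d_1(x_{k+1})\le\|x_{k+1}-x_k\|=\lambda_kb_k .$$

The two alternatives correspond to $d_1(x_{k+1})=0$ and $d_1(x_{k+1})>0$. ■

**Lemma 3.4.** *Assume* (A1) *and* (A2), *and let $\varphi$ be a smoothness modulus of both sets. With $\Delta_k=\|x_{k+1}-x_k\|$ we have $b_{k+1}\le b_k+2\varphi(\Delta_k)$ and*

$$b_{k+2}\le\Big(1-\frac\varepsilon2\Big)b_k+2\varphi(\Delta_k)+2\varphi(\Delta_{k+1}). \tag{3.1}$$

**Proof.** Let $x_k\in G$. Then $v_k=n_1+n_2$ is a sum of two unit vectors, so $(n_i,v_k)=\|v_k\|^2/2$. Therefore

$$(n_i,x_{k+1}-x_k)=-\tfrac12\lambda_kb_k\qquad(i=1,2), \tag{3.2}$$

whatever the angle between the normals. Definition 3.1 gives

$$b_{k+1}\le\sum_i\big[d_i(x_k)-\tfrac12\lambda_kb_k\big]^++2\varphi(\Delta_k).$$

One of the two distances is at least $b_k/2$. Hence

$$b_{k+1}\le(1-\varepsilon/2)\,b_k+2\varphi(\Delta_k). \tag{3.3}$$

By Lemma 3.3, a step that violates (3.3) does not increase $b$ and ends in $G$. The following step then satisfies (3.3). Both assertions follow. ■

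## 4 Convergence for the sum norm

**Theorem 4.1.** *Suppose that Method 2.1 satisfies* (A1), (A2) *and*

(A3) *$M_1$ and $M_2$ are $r$-smooth.*

*Then*

$$\sum_{k=0}^\infty b_k\le\frac4\varepsilon\Big(b_0+\frac{\rho_0^2}{r}\Big).$$

*In particular, at most $4(b_0+\rho_0^2/r)/(\varepsilon\delta)$ iterates have a residual $b_k\ge\delta$.*

**Proof.** Since $\lambda_k<1$, Lemma 2.2b) gives $\Delta_k^2=\lambda_k^2\tau_k^2\le\rho_k^2-\rho_{k+1}^2$. Put $E_k=b_k+\rho_k^2/r$. Then Lemma 3.4 yields

$$E_{k+1}\le E_k,\qquad E_{k+2}\le E_k-\frac\varepsilon2b_k. \tag{4.1}$$

Summation gives $\frac\varepsilon2\sum_kb_k\le E_0+E_1\le2E_0$. ■

For a geometric rate we use a quantitative form of an argument of Gubin, Polyak and Raik [7].

**Lemma 4.2.** *If $M_2$ is an intersection of closed balls of radius $R$, then $\rho\le b+2\sqrt{Rb}$ on $H$.*

**Proof.** Let $u=P_Mx$ and $y_i=P_ix$. By the parallelogram law, $M_2$ contains the ball of radius $\|y_2-u\|^2/(8R)$ about $(y_2+u)/2$.

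Suppose $\|y_2-u\|^2\ge4Rb(x)$. As $\|y_1-y_2\|\le b(x)$, this ball contains $(y_1+u)/2$, which also lies in $M_1$. Hence $\rho(x)\le(d_1(x)+\rho(x))/2$, that is, $\rho(x)\le d_1(x)$. In the opposite case $\rho(x)\le d_2(x)+2\sqrt{Rb(x)}$. ■

**Theorem 4.3.** *Suppose that Method 2.1 satisfies* (A1)–(A3) *and*

(A4) *$M_2$ is an intersection of closed balls of radius $R\ge r$.*

*Then $(x_k)$ converges to some $x'\in M$, and*

$$\|x_k-x'\|^2\le4\rho_0(\rho_0+r)\Big(1-\frac{\varepsilon r}{34R}\Big)^{\lfloor k/2\rfloor}.$$

**Proof.** Put $F_k=b_k+2\rho_k^2/r$. Lemma 2.2 gives $\rho_{k+2}^2\le\rho_k^2-\varepsilon b_k^2/4$. Together with (4.1) we obtain $F_{k+1}\le F_k$ and

$$F_{k+2}\le F_k-\frac\varepsilon2\Big(b_k+\frac{b_k^2}{2r}\Big).$$

Lemma 4.2 gives $\rho_k^2\le2b_k^2+8Rb_k$, so that

$$F_k\le\frac{17R}{r}\Big(b_k+\frac{b_k^2}{2r}\Big).$$

Consequently $F_{k+2}\le(1-\varepsilon r/(34R))F_k$. Finally, $\|x_k-x'\|^2\le4\rho_k^2\le2rF_k$ by Lemma 2.2c), and $b_0\le2\rho_0$. ■

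For overlapping sets even the curvature disappears from the asymptotic rate.

**Theorem 4.4.** *Suppose that Method 2.1 satisfies* (A1), (A2) *and*

(B1) *both sets have a smoothness modulus $\varphi$ with $\varphi(t)=o(t)$ as $t\to0$,*

(B2) $M_1\cap\operatorname{int}M_2\neq\emptyset$.

*Then $x_k\to x'\in M$ and $\limsup_k\|x_k-x'\|^{1/k}\le\sqrt{1-\varepsilon/2}$.*

**Proof.** Under (B2), every bounded set admits a constant $K$ such that $\rho\le Kb$ on it [7]. Hence $\Delta_k,\Delta_{k+1}\le\rho_k\le Kb_k$. Since $b_k\to0$, (3.1) gives $b_{k+2}\le(1-\varepsilon/2+o(1))b_k$. Now apply Lemma 2.2c). ■

Next we turn to sets that touch with an arbitrary finite order.

**Theorem 4.5.** *Suppose that Method 2.1 satisfies* (A1) *and* (A2). *Let $\ell$ be an affine function whose gradient $e$ is a unit vector. Assume that for some $\beta>1$ and $c,C,\delta>0$ the following hold on $\{\rho\le\delta\}$:*

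(C1) $\ell^+\le d_1\le\ell^++C\rho^\beta$ *and* $(-\ell)^+\le d_2\le(-\ell)^++C\rho^\beta$,

(C2) $b\ge c\rho^\beta$.

*Then $(x_k)$ converges geometrically to a point of $M$.*

**Proof.** By convexity and (C2), $b\ge c\delta^\beta$ wherever $\rho\ge\delta$. So $b_k\to0$ implies $\rho_k\to0$, and we may assume $\rho_0\le\delta/2$.

Let $x_k\in G$ and $n_i=n_i(x_k)$. If $n_1\ne e$, put $u=\rho_k(n_1-e)/\|n_1-e\|$. Then $(e,u)\le0$, and (C1) gives

$$\tfrac12\rho_k\|n_1-e\|=(n_1,u)\le d_1(x_k+u)-d_1(x_k)\le C(2\rho_k)^\beta .$$

The same argument applies to $n_2$ and $-e$. With $C_1=2^{\beta+1}C$ we obtain

$$\|n_1-e\|\le C_1\rho_k^{\beta-1},\qquad\|n_2+e\|\le C_1\rho_k^{\beta-1}. \tag{4.2}$$

Thus $\|v_k\|\le2C_1\rho_k^{\beta-1}$, and (C2) yields $\tau_k\ge c\rho_k/(2C_1)$. By Lemma 2.2b), $\rho_{k+1}^\beta\le(1-c_1)\rho_k^\beta$ with a constant $c_1>0$.

Further $|\ell(x_k)|\le b_k=\tau_k\|v_k\|\le2C_1\rho_k^\beta$. The step has length at most $\rho_k$ and is orthogonal to $(n_1-n_2)/2$. By (4.2) it changes $\ell$ by at most $C_1\rho_k^\beta$. So (C1) gives $b_{k+1}\le C_2\rho_k^\beta$ with $C_2=3C_1+2C$.

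Now put $E_k=b_k+(C_2/c_1)\rho_k^\beta$. We have shown that $E_{k+1}\le E_k-b_k$ for steps from $G$. By Lemma 3.3, every other step either satisfies $E_{k+1}\le E_k-\varepsilon b_k$, or ends in $G$ without increasing $E_k$. By (C2), $E_k$ is at most a constant multiple of $b_k$. Hence $E_k$ shrinks by a fixed factor every two steps, and Lemma 2.2c) completes the proof. ■

**Corollary 4.6.** *Let $M_1,M_2$ be intersecting compact convex bodies in $\mathbb R^2$ bounded by regular analytic curves. Under* (A1) *and* (A2), *every sequence of Method 2.1 converges geometrically.*

**Proof.** If the interiors meet, use Theorem 4.4 and Example 3.2.2. Otherwise a line separates the bodies. Their boundaries contain no segments, so $M$ is one point.

Choose coordinates $x=(\xi,\eta)$ with $M=\{0\}$ and separating line $\eta=0$. Near $0$ the sets are $\{\eta\ge\psi_1(\xi)\}$ and $\{\eta\le-\psi_2(\xi)\}$, where $\psi_i\ge0$ vanishes to a finite order $\beta_i\ge2$. Say $\beta=\beta_1\le\beta_2$. Then (C1) holds with $\ell=-\eta$.

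For $x$ near $0$ write $P_1x=(\xi',\eta')$. For a constant $c'>0$ we have

$$c'|\xi'|^\beta\le\eta'\le\|P_1x-P_2x\|\le b(x).$$

Hence $\|x\|\le2b(x)+(b(x)/c')^{1/\beta}$, which gives (C2). ■

**Remarks 4.7.**

1. On $M_1\cup M_2$ the kernel of the sum norm equals the remotest set kernel. For touching discs it is therefore not strongly zero-normal in the sense of [16, Definition 5.3]. The geometric rate arises because under-relaxation leads the iterates into the gap.

2. Short steps towards a ravine, followed by a long Polyak step, are also used in [4] for smooth functions of quartic growth. There the alternation is prescribed. Here it comes about by itself.

## 5 Other norms and other parameters

For a monotone norm $p$ on $\mathbb R^2$, let $[z_-,z_+]$ be the set of minimizers of the convex function $\pi(z)=p(z,1-z)$ on $[0,1]$. We define

$$\lambda_p=\min(z_+,1-z_-).$$

Then $\lambda_p=1$ if and only if $p$ is a multiple of the sum norm on $\mathbb R^2_+$.

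Fix an even integer $\beta\ge2$ and consider

$$M_1=\{(\xi,\eta):\xi^\beta+(\eta-1)^\beta\le1\},\qquad M_2=\{(\xi,\eta):\xi^\beta+(\eta+1)^\beta\le1\}. \tag{5.1}$$

Here $M=\{0\}$, and $\beta=2$ gives two touching discs. These sets satisfy the hypotheses of Theorem 4.1 and Corollary 4.6.

The signed distances $f_1,f_2$ are convex, and they are continuously differentiable near $0$. The gradient $\nabla f_i(x)$ is the outer normal at the nearest boundary point, and that point has norm at most $2\|x\|$. With $e=(0,-1)$ it follows that

$$\nabla f_1(x)=e+O(\|x\|^{\beta-1}),\qquad\nabla f_2(x)=-e+O(\|x\|^{\beta-1}). \tag{5.2}$$

Put $g=f_1+f_2$. Where $g>0$, the ratio $z=f_1/g$ describes the position across the gap. The regions $M_1$, $G$ and $M_2$ correspond to $z\le0$, $0<z<1$ and $z\ge1$.

For fixed $\lambda\in(0,2)$ and real $a\notin(0,1)$ define

$$h_a=|1-a|f_1+|a|f_2,\qquad S_ax=x-\lambda\,h_a(x)^+\frac{\nabla h_a(x)}{\|\nabla h_a(x)\|^2},$$

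$$\sigma_a(z)=\begin{cases}z-\lambda(z-a)^+&(a\le0),\\ z+\lambda(a-z)^+&(a\ge1).\end{cases}$$

Method 2.1 with $\lambda_k=\lambda$ applies $S_1$ in $M_1$ and $S_0$ in $M_2$. In the gap, weights $q_1\neq q_2$ give the step $S_a$ with $a=q_2/(q_2-q_1)$.

**Lemma 5.1.** *Let $A\ge1$, and choose $K\ge2$ with $|1-\lambda|K+2A\le K-1$. Put*

$$W_\delta=\{x:\ \|x\|\le\delta,\ g(x)>0,\ |z(x)|\le K\}.$$

*For parameters with $|a|\le A$ and small $\delta$ the following hold:*

a) $z(S_ax)=\sigma_a(z(x))+o(1)$ *as $\delta\to0$, uniformly in $a$ and $x\in W_\delta$.*

b) $S_aW_\delta\subseteq W_\delta$.

c) *Every sequence $x_{k+1}=S_{a_k}x_k$ with $x_0\in W_\delta$ satisfies $\|x_k\|\ge c\,(k+1)^{-1/(2\beta-2)}$ for some $c>0$.*

**Proof.** Since $h_a$ is convex and $h_a(0)=0$, we have $\|S_ax\|\le\|x\|$. Further $h_a=(z-a)g$ for $a\le0$ and $h_a=(a-z)g$ for $a\ge1$. By (5.2), $\nabla h_a$ equals $e+o(1)$ in the first case and $-e+o(1)$ in the second. Hence

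$$S_ax-x=g(x)\big[(\sigma_a(z)-z)e+o(1)\big].$$

As $\nabla f_1=e+o(1)$ and $\nabla g=o(1)$, the mean value theorem gives

$$f_1(S_ax)=g(x)(\sigma_a(z)+o(1)),\qquad g(S_ax)=g(x)(1+o(1)).$$

This proves a). If $S_ax\ne x$, then $|\sigma_a(z)|=|(1-\lambda)z+\lambda a|\le K-1$, and b) follows.

Integrating (5.2) along rays, we get $g(x)=O(\|x\|^\beta)$ and $(\nabla h_a(x),x)=h_a(x)+O(\|x\|^\beta)$. On $W_\delta$ we also have $|h_a|\le(K+A)g$. Therefore

$$\|x\|^2-\|S_ax\|^2\le2|(x,S_ax-x)|\le C\|x\|^{2\beta}.$$

For small $\delta$ this implies $\|x_{k+1}\|^{2-2\beta}\le\|x_k\|^{2-2\beta}+C'$, which gives c). ■

It remains to find sequences of the method whose weights stay away from $q_1=q_2$.

**Theorem 5.2.** *Let $p$ be a monotone norm on $\mathbb R^2$, and let $\lambda\in(0,2)$ satisfy $\lambda\ge1$ or $\lambda>\lambda_p$. For the sets* (5.1), *Method 2.1 with $\lambda_k=\lambda$ has a sequence such that, for some $c>0$ and all $k\ge1$,*

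$$\|x_k\|\ge c\,k^{-1/(2\beta-2)},\qquad b_k\ge c\,k^{-\beta/(2\beta-2)}.$$

**Proof.** The second estimate follows from the first, because (C2) holds by the proof of Corollary 4.6. For the first it suffices to find a sequence of the method to which Lemma 5.1c) applies.

*Case 1: $\lambda\ge1$.* Start at a boundary point $x_0\neq0$ of $M_1$ close to $0$. A ball rolls freely in both sets. Hence a relaxed projection with parameter in $[1,2)$ carries each sufficiently close point into the set. So the iterates alternate between $M_1$ and $M_2$, and only $S_1$ and $S_0$ occur.

From now on let $\lambda_p<\lambda<1$. After interchanging the sets if necessary, $z_+<\lambda$. For $a<0$, let $Z(a)$ be the set of minimizers of $\pi(\zeta)/(\zeta-a)$ on $[0,1]$. It is a compact interval, and $Z$ has a closed graph. As $a\to-\infty$, these minimizers accumulate only in $[z_-,z_+]$. So there is $a_+\le-2$ with $Z(a)\subseteq[0,\lambda)$ for all $a\le a_+$.

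*Case 2: $0\in Z(a)$ for some $a<0$.* Then $\pi(\zeta)\ge\pi(0)(1+\zeta/|a|)$ on $[0,1]$. At a point of the gap, $q_1-q_2$ is a subgradient of $\pi$. Hence $q_1-q_2\ge\pi(0)/|a|$, while $0\le q_2\le\pi(0)$. So all steps have their parameter in $[a,0]\cup\{1\}$, and any start in $W_\delta$ will do.

*Case 3: $Z(a)\subseteq(0,\lambda)$ for all $a\le a_+$.* We first observe:

$$\text{if } a\le a_+ \text{ and } z(x)\in Z(a),\text{ then } x\mapsto S_ax \text{ is a step of the method.} \tag{5.3}$$

Indeed, let $\gamma$ be the minimal value in the definition of $Z(a)$, and put $q=\gamma(1-a,-a)$. The linear form $q$ is at most $p$ on $\mathbb R^2_+$, with equality at the interior point $(z,1-z)$. By convexity $q\in\partial p(d(x))$.

Put $\mu=1-\lambda$ and choose $N$ with $\mu^N(3+|a_+|)<\mu$. Set

$$a_-=-2\mu^{-N}/\lambda,\qquad I=[a_-,a_+],\qquad T_a=S_1^NS_a .$$

For $z\in[-2,1]$ and $a\in I$ we have

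$$\sigma_1^N\sigma_a(z)=1-\mu^N(1-\mu z-\lambda a).$$

This number lies in $(-2,1)$. It is negative for $a=a_-$ and exceeds $\lambda$ for $a=a_+$. Apply Lemma 5.1 with $A=|a_-|$, and let $W=\{x\in W_\delta:-2\le z(x)\le1\}$. For small $\delta$, all $x\in W$ and all $a\in I$ we obtain

$$T_ax\in W,\qquad z(T_{a_-}x)<0,\qquad z(T_{a_+}x)>\lambda. \tag{5.4}$$

Let $z^*=\max\bigcup_{a\in I}Z(a)$, so that $z^*<\lambda$. For $0\le j<N$, Lemma 5.1a) gives

$$1-z(S_1^jS_ax)=\mu^{j-N}\big(1-z(T_ax)\big)+o(1).$$

Since $(1-z^*)/\mu>1$, we may also assume:

$$\text{if } z(T_ax)\le z^*,\text{ then } S_1^jS_ax\in M_1\text{ for }0\le j<N. \tag{5.5}$$

Fix $u_0=(\delta,0)\in W$. For $\mathbf a=(a_j)_{j\ge0}\in I^{\mathbb N}$ define $u_{j+1}=T_{a_j}u_j$ and

$$\Psi(\mathbf a)=\prod_{j\ge0}P_I\big(a_j-z(u_{j+1})+Z(a_{j+1})\big),$$

where $P_I$ is the projector of $\mathbb R$ onto $I$. Each $u_j$ depends continuously on finitely many coordinates of $\mathbf a$. Thus $\Psi$ has a closed graph and nonempty convex values in $I^{\mathbb N}$, which is a compact convex subset of the locally convex space $\mathbb R^{\mathbb N}$. By the Kakutani–Fan theorem [6], every such mapping has a fixed point.

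At a fixed point, $a_j=P_I(a_j-z(u_{j+1})+\zeta_j)$ with some $\zeta_j\in Z(a_{j+1})\subseteq(0,\lambda)$. If $z(u_{j+1})<\zeta_j$, then $a_j=a_+$, contrary to (5.4). If $z(u_{j+1})>\zeta_j$, then $a_j=a_-$, again contrary to (5.4). Hence $z(u_j)\in Z(a_j)$ for all $j\ge1$.

By (5.3) and (5.5), every single step from $u_1$ onwards is a step of Method 2.1. ■

By Remark 2.3.2 the order of $\|x_k\|$ in Theorem 5.2 is exact. The residuals are not summable, and their exponent tends to $1/2$ as $\beta\to\infty$.

**Corollary 5.3.** *For a monotone norm $p$ on $\mathbb R^m$, $m\ge2$, the following are equivalent:*

a) *For every constant $\lambda\in(0,1)$ and any $m$ closed discs in the plane with a common point, all sequences of Method 2.1 converge geometrically.*

b) *$m=2$, and $p$ is a multiple of the sum norm on $\mathbb R^2_+$.*

**Proof.** For $m=2$ combine Theorems 4.3 and 5.2. For $m\ge3$ consider the three norms

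$$p(z_1,z_2,0,0,\dots),\qquad p(0,z_1,z_2,0,\dots),\qquad p(z_1,z_2,z_2,0,\dots).$$

A two-set sequence for any of them is also a sequence for $p$. To see this, add large discs containing all iterates, repeat the second disc for the third norm, and use the chain rule for subdifferentials.

Under a), all three norms would thus be multiples of the sum norm on $\mathbb R^2_+$. For the coordinate vectors $e_i$, the first two give $p(e_2+e_3)=2p(e_1)$. The third gives $p(e_2+e_3)=p(e_1)$, a contradiction. ■

Theorem 5.2 concerns the worst sequence, not a typical one. We do not classify the pairs $(p,\lambda)$ with $\lambda\le\lambda_p<1$. The first example below shows that small parameters do not give the usual norms a rate independent of the angle. The second shows that the sum norm needs smoothness.

**Examples 5.4.** Let $\lambda\in(0,1)$ be constant.

1. Let $p$ be the $\nu$-norm with $1<\nu\le\infty$, so that $\lambda_p=1/2$. Take the halfplanes $\{f_i\le0\}$ with $f_{1,2}=\xi\sin\alpha\mp\eta\cos\alpha$, and define $g,z,S_a$ as above. For bounded $z,a$ and $\alpha\to0$, direct calculation gives
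$$z(S_ax)=\sigma_a(z)+o(1),\qquad g(S_ax)=(1-O(\alpha^2))\,g(x).$$
The pairs $(z,a)$ with $a\le0$ that the method admits in the gap form a curve from $(1/2,-\infty)$ to $(1,0)$. On a compact part of this curve, $\sigma_a(z)+z-1=(2-\lambda)z+\lambda a-1$ changes sign. For small $\alpha$ some admissible step therefore takes $z$ exactly to $1-z$. By symmetry and homogeneity it can be repeated forever, and $b_k=(1-O(\alpha^2))^kb_0$.

2. Take the sum norm and the lines in $\mathbb R^3$ spanned by $(\cos\alpha,\pm\sin\alpha,0)$, where $0<\theta=\sin^2\alpha<\lambda/2$. At $x=(\xi,0,\eta)$ the step is
$$-\gamma\,(\theta\xi,0,\eta),\qquad\gamma=\lambda\,\frac{\theta\xi^2+\eta^2}{\theta^2\xi^2+\eta^2}.$$
Choose $\eta/\xi$ so that $\gamma=2/(1+\theta)$. Then $|\xi|$ and $|\eta|$ shrink by the factor $(1-\theta)/(1+\theta)$ in every step. This is the zigzag of Polyak's method on a quadratic, as in [8, Theorem 3.1].

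## 6 Two inequalities without projections

Let $M_i=\{f_i\le0\}$ for $i=1,2$, where now $f_i:H\to\mathbb R$ are arbitrary differentiable convex functions and $M\ne\emptyset$. Outside $M_i$ put $\hat d_i=f_i/\|\nabla f_i\|$ and $\hat n_i=\nabla f_i/\|\nabla f_i\|$. On $M_i$ put both equal to zero. Then $\hat s=\hat n_1+\hat n_2$ and $\hat b=\hat d_1+\hat d_2$ form an $M$-Fejér-pair.

**Method 6.1:** $x_0\in H$, $\;x_{k+1}=x_k-\lambda_k\hat b(x_k)\hat s(x_k)/\|\hat s(x_k)\|^2$, with $x_{k+1}=x_k$ on $M$.

**Theorem 6.2.** *Suppose that Method 6.1 satisfies* (A2) *and, for some $L,r>0$,*

(D1) *$\nabla f_1$ and $\nabla f_2$ are $L$-Lipschitz,*

(D2) *$\|\nabla f_i\|\ge rL$ on $\{f_i=0\}$ for $i=1,2$.*

*Then*

$$\sum_k\hat b(x_k)\le\frac4\varepsilon\Big(\hat b(x_0)+\frac{3\rho_0^2}{\varepsilon r}\Big).$$

*If* (A4) *also holds, $(x_k)$ converges geometrically to a point of $M$, with a factor depending only on $\varepsilon$, $R/r$ and $\rho_0/r$.*

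**Proof.** Write $\hat b_k=\hat b(x_k)$ and $\tau_k=\hat b_k/\|\hat s(x_k)\|$. Lemma 2.2 carries over, with $\tau_k\ge\hat b_k/2$. Convexity and (D2) give $\hat d_i\le d_i\le f_i^+/(rL)$.

Let $x\notin M_i$, and let $y'$ be the projection of $y$ onto the halfspace $\{u:\hat d_i(x)+(\hat n_i(x),u-x)\le0\}$. By (D1),

$$f_i(y')\le\tfrac L2\|y'-x\|^2\le\tfrac L2\big(\|y-x\|^2+\hat d_i(x)^2\big).$$

Hence

$$\hat d_i(y)\le d_i(y)\le\big[\hat d_i(x)+(\hat n_i(x),y-x)\big]^++\frac{\|y-x\|^2+\hat d_i(x)^2}{2r}. \tag{6.1}$$

For a step from the gap, (3.2) holds for the new quantities. So (6.1) gives

$$\hat b_{k+1}\le(1-\varepsilon/2)\hat b_k+3\tau_k^2/r.$$

A step from $M_1\setminus M_2$ stops short of a halfspace containing $M_2$, so $x_{k+1}\notin M_2$. It satisfies $\hat d_1(x_{k+1})\le\lambda_k\hat b_k$ and $\hat d_2(x_{k+1})\le(1-\lambda_k)\hat b_k+\tau_k^2/r$. The case distinction of Lemma 3.4 now yields $\hat b_{k+1}\le\hat b_k+3\tau_k^2/r$ and

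$$\hat b_{k+2}\le(1-\varepsilon/2)\hat b_k+3(\tau_k^2+\tau_{k+1}^2)/r .$$

Since $\varepsilon\tau_k^2\le\rho_k^2-\rho_{k+1}^2$, the numbers $E_k=\hat b_k+3\rho_k^2/(\varepsilon r)$ satisfy (4.1) with $\hat b_k$ in place of $b_k$. This proves the first assertion.

Under (A4), Lemma 4.2 gives $\rho_k^2\le(4\rho_0+8R)b_k$. Taking $y=x$ in (6.1) gives $b_k\le(1+\rho_0/(2r))\hat b_k$. So $E_k\le C\hat b_k$, where $C$ depends only on $\varepsilon$, $R/r$ and $\rho_0/r$. Hence $E_{k+2}\le(1-\varepsilon/(2C))E_k$, and Lemma 2.2c) applies. ■
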